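\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propo}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rad}{\mathcal{R}_{\mathrm{ad}}}
\newcommand{\Rob}{\mathcal{R}_{\mathrm{obl}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimax Learning Rates under Known and Unknown Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
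\maketitle

\begin{abstract}
We determine the minimax dynamic regret of high-dimensional online linear regression, including its leading constant, for an arbitrary sequence of distribution shifts.
Fahrbach, Javanmard, Mirrokni and Worah found the learning rate schedule that minimizes an upper bound on the regret of a diffusion approximation to SGD.
We prove that against an adaptive adversary, a discrete form of their schedule minimizes the actual regret among all data-dependent schedules, up to a factor $1+O(1/d)$, when the excess risk is at most of the order of the label noise.
When the excess risk is of smaller order and $\log T=o(d)$, it is optimal up to $1+o(1)$ among all online learners.
We then give a self-tuning form of SGD that attains the same error at every step, up to $1+o(1)$ and with high probability, without knowing the shifts or the noise level.
For oblivious adversaries, we show that a convex program gives the minimax regret and that a linear combination of SGD iterates attains it.
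\end{abstract}

\section{Introduction}

How large should the learning rate be when the data distribution keeps moving? A small rate averages out the noise but lags behind the target, and a large rate does the opposite. The order of magnitude of the best compromise is well understood. Reasonable schedules, however, often differ only by constant factors in their regret, so a theory that is meant to select one of them has to get the constant right.

Fahrbach, Javanmard, Mirrokni and Worah~\cite{FJMW} studied this question for linear regression in $d$ dimensions, with coefficients that move by at most $\gamma_t$ at step $t$. They approximate stochastic gradient descent (SGD) by a diffusion, bound the second moment of the diffusion by the solution of an ODE, and find the schedule that minimizes the integral of this bound. Their theorem leaves three questions open. Is the schedule optimal for the regret itself? Can a learner other than SGD do better? And what can be done when the shifts $\gamma_t$, which the schedule takes as input, are unknown?

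We answer these questions in their regression model. The answers are stated in terms of a sequence $v_t$, which is computed from the shifts by a one-line recursion, and the ratio $\kappa=\max_t v_t/\sigma^2$, where $\sigma^2$ is the variance of the label noise. Our contributions are the following.

\paragraph{Adaptive shifts.}
An explicit schedule keeps the mean squared error of SGD below $v_t$, even if the adversary reacts to the data. No data-dependent schedule can guarantee less than $\frac{d-4}{d+6\kappa}v_t$ at any step (Theorem~\ref{thm:schedule}). This holds for every horizon and all batch sizes, with no small-step limit. If $\kappa\to0$ and $\log T=o(d)$, no learner of any kind can guarantee less than $(1-o(1))v_t$ (Theorem~\ref{thm:all}).

\paragraph{Unknown shifts.}
Our main algorithmic result is a version of SGD that chooses its own effective learning rate and is given neither the shifts nor $\sigma$. For bounded $\kappa$, with high probability its squared error is at most $(1+O(\delta))v_t$ at all steps simultaneously, provided $d\gtrsim\delta^{-6}\log N$, where $N$ is the number of samples (Theorem~\ref{thm:unknown}). In high dimension, ignorance of the shifts therefore costs nothing to first order.

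\paragraph{Oblivious shifts.}
When the coefficients are fixed in advance, as in the regression setting of~\cite{FJMW}, the minimax regret is asymptotically the value of a convex program (Theorem~\ref{thm:oblivious}). For constant shifts we evaluate all the constants. The ODE bound of~\cite{FJMW} is $4/3$ times the regret of the best predetermined schedule, which in turn is $(3\pi/8)^{2/3}\approx1.115$ times the minimax regret (Proposition~\ref{pro:constant}).

\medskip
Section~\ref{sub:lit} reviews earlier work and Section~\ref{sub:tech} outlines the proofs. Section~\ref{sec:form} defines the problem. Sections~\ref{sec:adaptive}, \ref{sec:unknown} and~\ref{sec:oblivious} treat adaptive, unknown and oblivious shifts. All proofs are in the appendix.

\subsection{Related work}\label{sub:lit}

The closest work is~\cite{FJMW}. Our schedule for known shifts is the discrete-time counterpart of theirs, and what is new about it are the lower bounds. For unknown shifts they suggest a moving-average estimate of $\gamma_t$, without a guarantee.

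The trade-off between lag and noise is classical in adaptive filtering~\cite{Widrow,BMP}. Tracking bounds for stochastic optimization under drift appear in~\cite{BGZ,WVN,CDH}. Recently, Sahu, Hogan and Wells~\cite{SHW} gave lower bounds for momentum methods, and Khodadadian~\cite{Kho} showed that a tuned constant step size is minimax up to constant factors in a scalar Gaussian model. Unknown drift can be handled by restarts or aggregation~\cite{BW19,BW21,Kho} or by window selection~\cite{MU,HW}. Many of these results cover more general losses than ours, but their optimality guarantees hold up to constant or logarithmic factors. We are not aware of an earlier method that attains the minimax constant for an arbitrary unknown sequence of shifts.

Our algorithm borrows several ideas. Trading learning rate for batch size is advocated in~\cite{Smith}, and choosing the batch size by a signal-to-noise test goes back at least to~\cite{Byrd}. The step is a form of James--Stein shrinkage~\cite{JS}, and the sparse family of windows follows~\cite{HS}.

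\paragraph{Connections to filtering and information theory.}
Sharp minimax constants obtained from Gaussian priors originate with Pinsker~\cite{Pin}. Golubev and Pinsker~\cite{GP} solve minimax filtering and extrapolation problems for sequences generated by a linear system. The scalar spectral calculation in our case study is of this classical type, and we claim no novelty for it. Goldentayer and Liptser~\cite{GL} optimize the tracking constant within a family of Kalman-type filters. No and Weissman~\cite{NW} identify minimax filtering regret with channel capacity. In that language an adaptive adversary is a transmitter with feedback. The adversary in Theorem~\ref{thm:all} is modeled on the Schalkwijk--Kailath scheme~\cite{SK}, a version of which is optimal for first-order moving-average noise~\cite{Kim}. Proposition~\ref{pro:two} uses the argument of Cover and Pombra~\cite{CP} that feedback at most doubles capacity. Our setting adds random covariates, a hard constraint at every step, and time-varying budgets.

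\subsection{Overview of techniques}\label{sub:tech}

To bound all schedules from below, we let the target run directly away from the learner and follow the \emph{reciprocal} of the squared error. In this variable, the move of the target and our bound on the effect of an SGD step are both concave maps. Jensen's inequality then closes the recursion, and no approximation error accumulates. To bound all learners, we let nature dilate the posterior around its mean, which keeps it Gaussian.

The self-tuning algorithm sums gradients until the squared norm of the sum slightly exceeds the sum of the squared norms. Its analysis rests on two facts. A long wait certifies that the error was small or that nature spent a large shift. A step contracts the distance to the average target in its window, however nature has correlated her moves with the noise. A deterministic comparison argument turns these facts into a bound at every time.

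For oblivious shifts, we use SGD to produce unbiased observations of the target with almost minimal variance, and pass them through a minimax linear filter.

\section{Problem formulation: Minimax dynamic regret}\label{sec:form}

At step $t=1,\dots,T$ the learner chooses $\theta_t\in\reals^d$ and then receives $B_t\ge1$ samples
\[
y_{t,k}=\ip{x_{t,k}}{\theta_t^*}+\varepsilon_{t,k},\qquad x_{t,k}\sim\normal(0,I_d),\quad \varepsilon_{t,k}\sim\normal(0,\sigma^2).
\]
Here $\sigma>0$, the batch sizes are deterministic, and the covariates and noises are independent of each other and of the past. Write $e_t=\theta_t-\theta_t^*$. For the loss $\frac12(y-\ip x\theta)^2$, the dynamic regret is
\[
\Reg(T)=\frac12\sum_{t=1}^T\|e_t\|^2 .
\]

\begin{definition}[Shift budgets]
Let $\gamma_0>0$ and $\gamma_1,\gamma_2,\ldots\ge0$, and put $\theta_0^*=0$. A path is \emph{admissible} if $\|\theta_{t+1}^*-\theta_t^*\|\le\gamma_t$ for $0\le t<T$. An \emph{oblivious} nature fixes an admissible path in advance. An \emph{adaptive} nature may choose $\theta_t^*$ using the data before step $t$ and her own randomness, but her path must be admissible almost surely.
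\end{definition}

A \emph{learner} is any rule, possibly randomized, that maps past data to $\theta_t$. We write $\Rad$ and $\Rob$ for the infimum over learners of the worst-case value of $\E[\Reg(T)]$ against the two kinds of nature. These learners may know $\sigma$ and all the budgets.

Mini-batch SGD starts at $\theta_1=0$ and updates
\[
\theta_{t+1}=\theta_t-\eta_tg_t,\qquad g_t=\frac1{B_t}\sum_{k=1}^{B_t}\big(\ip{x_{t,k}}{\theta_t}-y_{t,k}\big)x_{t,k}.
\]
A \emph{schedule} chooses each $\eta_t\in\reals$ as a function of the data before step $t$. Let $\E_t$ denote expectation given everything that is determined before batch $t$ is drawn, including $\theta_t$ and $\theta_t^*$. Since $\E[\|x\|^2\ip xe^2]=(d+2)\|e\|^2$, the gradient noise $\xi_t=g_t-e_t$ satisfies
\begin{equation}\label{eq:noise}
\E_t[\xi_t]=0,\qquad \E_t\|\xi_t\|^2=a_t\|e_t\|^2+b_t,\qquad a_t:=\frac{d+1}{B_t},\quad b_t:=\frac{\sigma^2d}{B_t}.
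\end{equation}

\begin{definition}[Envelope]
The \emph{envelope} of a budget sequence is defined by
\begin{equation}\label{eq:env}
v_1=\gamma_0^2,\qquad \frac1{v_t^+}=\frac1{v_t}+\frac1{a_tv_t+b_t},\qquad \sqrt{v_{t+1}}=\sqrt{v_t^+}+\gamma_t .
\end{equation}
We set $\kappa=\max_{t\le T}v_t/\sigma^2$.
\end{definition}

\section{Adaptive shifts}\label{sec:adaptive}

We begin by comparing schedules with each other.

\begin{thm}[Optimal schedule]\label{thm:schedule}
Fix any horizon, budgets and batch sizes.
\begin{itemize}
\item[(i)] Against every adaptive nature, SGD with
\begin{equation}\label{eq:eta}
\eta_t^*=\frac{B_tv_t}{(B_t+d+1)v_t+\sigma^2d}
\end{equation}
satisfies $\E\|e_t\|^2\le v_t$ for all $t\le T$.
\item[(ii)] Let $d\ge5$. For every schedule there is an adaptive nature such that
\[
\E\|e_t\|^2\ge\frac{d-4}{d+6\kappa}\,v_t\qquad\text{for all }t\le T.
\]
\end{itemize}
\end{thm}

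\begin{remark}
The optimal policy in~\cite[Section~3]{FJMW} is $B_t\tilde v/((d+1)\tilde v+\sigma^2d)$, capped at a maximum step size, where $\tilde v$ solves an ODE. When the steps are small and the cap is inactive, \eqref{eq:env} and~\eqref{eq:eta} agree to first order with that ODE and that policy. The ODE was introduced as an upper bound for oblivious shifts. Theorem~\ref{thm:schedule} shows that it describes the actual value of the game with adaptive shifts. Moreover, the constant in the diffusion approximation of~\cite{FJMW} grows exponentially with the dimension and the horizon, whereas our factor improves with $d$ and depends on the horizon only through $\kappa$.
\end{remark}

SGD discards information about the covariates that least squares or a Kalman filter would use. The next theorem shows that this does not matter when $\kappa$ is small.

\begin{thm}[Lower bound for all learners]\label{thm:all}
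There is an absolute constant $C$ with the following property. Let $\delta,p\in(0,1/4)$, and suppose that $\kappa\le\delta^2/C$ and $d\ge C\delta^{-2}\log(T/p)$. Then there is an adaptive nature such that for every learner, with probability at least $1-p$,
\[
\|e_t\|^2\ge(1-3\delta)v_t\qquad\text{for all }t\le T.
\]
\end{thm}

Some restriction on $\kappa$ is needed. If $B_1\ge d$, $\gamma_1=0$ and $\sigma\to0$, least squares recovers the target after one step, while $v_2$ stays bounded away from zero. Both theorems are proved in Appendix~\ref{app:adaptive}.

\section{Unknown shifts}\label{sec:unknown}

The schedule~\eqref{eq:eta} needs $\sigma$ and the past budgets. We now remove both requirements. Number the individual samples $i=1,\dots,N$ in order of arrival, where $N=\sum_{t\le T}B_t$. Let $\mathrm{pow}(j)$ be the largest power of two that divides $j$, and write $[j,i]$ for the window $\{j,\dots,i\}$.

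\begin{algorithm}[ht]
\caption{Self-tuning SGD. The model $\theta_t$ is the value of $\theta$ just before batch $t$ arrives.}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} accuracy $\delta\in(0,1)$
\STATE {\bfseries Initialization:} $\alpha\gets\delta^2$, \ $\tau\gets\delta^3$, \ $n_0\gets\lceil\tau d\rceil$, \ $\theta\gets0$, \ $s_0\gets1$
\FOR{$i=1,2,\dots$}
\STATE $g_i\gets(\ip{x_i}\theta-y_i)x_i$
\STATE call $W=[j,i]$ \emph{monitored} if $j\ge s_0$ and $n_0\le|W|\le\mathrm{pow}(j)/\delta$
\STATE say that $W$ \emph{fires} if $(1-\alpha)\big\|\sum_{k\in W}g_k\big\|^2\ge(1+2\tau)\sum_{k\in W}\|g_k\|^2$
\IF{some monitored window fires}
\STATE pick any such $W$, and set $\theta\gets\theta-\frac{\alpha}{|W|}\sum_{k\in W}g_k$ and $s_0\gets i+1$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is SGD with gradient accumulation, and its effective learning rate per sample is $\alpha/|W|$. After a large shift, short windows fire and this rate rises. In quiet periods the windows lengthen and the rate decays. The algorithm evaluates one gradient per sample and stores $O(\delta^{-1}\log N)$ running sums, since $O(1/\delta)$ starting points are active for each value of $\mathrm{pow}(j)$.

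\begin{thm}[Sharp adaptation]\label{thm:unknown}
For every $K\ge1$ there is a constant $C_K$ with the following property. Let $p\in(0,1/2)$, $\delta\le1/C_K$ and $d\ge C_K\delta^{-6}\log(N/p)$. Against any adaptive nature, with probability at least $1-p$, Algorithm~\ref{alg:main} satisfies
\[
\|e_t\|^2\le(1+C_K\delta)\,v_t\qquad\text{for all }t\le T,
\]
simultaneously for all budget sequences with $\kappa\le K$ for which the realized path is admissible.
\end{thm}

The proof is in Appendix~\ref{app:unknown}. The shifts need no regularity, so bursts and slow drifts can be mixed freely. The envelope can also be computed from the shifts that actually occurred. Combining Theorems~\ref{thm:schedule}(i), \ref{thm:all} and~\ref{thm:unknown}, with $p=1/d$, gives the following.

\begin{coro}\label{cor:main}
Along any sequence of instances with $d\to\infty$, $\log T=o(d)$ and $\kappa\to0$,
\[
\Rad=(1+o(1))\,\frac12\sum_{t=1}^Tv_t,
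\]
and the schedule~\eqref{eq:eta} attains this value. If also $\log N=o(d)$, then Algorithm~\ref{alg:main} with $\delta=(\log(Nd)/d)^{1/7}$ has $\Reg(T)\le(1+o(1))\Rad$ with probability tending to one.
\end{coro}

\section{Oblivious shifts}\label{sec:oblivious}

An oblivious nature cannot align her moves with the noise in the iterates, so the minimax regret can be smaller. Let $\sD$ be the $T\times T$ difference matrix, $(\sD u)_t=u_t-u_{t-1}$ with $u_0=0$. For strictly lower triangular $H\in\reals^{T\times T}$, define
\begin{align}
\mathcal S&=\{\Sigma\succeq0:\ (\sD\Sigma\sD^\sT)_{tt}\le\gamma_{t-1}^2\text{ for all }t\le T\},\notag\\
\Phi(H,\Sigma)&=\tr\big((I-H)\Sigma(I-H)^\sT\big)+\sum_{s<t}H_{ts}^2b_s,\qquad
V=\min_H\max_{\Sigma\in\mathcal S}\Phi(H,\Sigma).\label{eq:V}
\end{align}
The outer objective is convex and coercive. Let $H^*$ be its minimizer.

\begin{thm}[Oblivious minimax regret]\label{thm:oblivious}
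For all budgets and batch sizes, $d\ge3$ and $\delta\in(0,1)$,
\[
(1-\delta)\Big(1-\frac2d\Big)\big(1-Te^{-d\delta^2/8}\big)\,V\ \le\ 2\Rob\ \le\ (1+2\kappa)\,V .
\]
The upper bound is achieved by running SGD with the schedule~\eqref{eq:eta} and predicting with $\hat\theta_t=\sum_{s<t}H^*_{ts}(\theta_s-g_s)$. In particular, $\Rob=(1+o(1))V/2$ when $d\to\infty$, $\log T=o(d)$ and $\kappa\to0$.
\end{thm}

Since $g_s=(\theta_s-\theta_{s+1})/\eta_s^*$, the prediction $\hat\theta_t$ is a linear combination of the SGD iterates $\theta_1,\dots,\theta_t$. The next result limits how much this post-processing can gain.

\begin{propo}\label{pro:two}
If the batch size is constant, so that $b_t=b$, then
\[
V\ge\frac1{2(1+2\kappa)}\sum_{t=1}^T\frac{v_t}{1+v_t/b}.
\]
\end{propo}

Suppose that the batch size is constant, the conditions of Corollary~\ref{cor:main} hold, and $\max_tv_t/b\to0$. Then the guarantees for the schedule~\eqref{eq:eta} and for Algorithm~\ref{alg:main} are within a factor $2+o(1)$ of $\Rob$, whatever the budgets are.

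\subsection{Case study: Constant distribution shift}

Let $\gamma_t=\gamma$ for all $t\ge0$ and $B_t=B$. Put
\[
b=\frac{\sigma^2d}B,\qquad\beta=\frac{\gamma^2}b,\qquad v_\circ=(b\gamma)^{2/3}=b\beta^{1/3}.
\]
Let $\mathcal R_{\mathrm{sch}}$ be the minimax regret against an oblivious nature over deterministic schedules with values in $[0,\eta_{\max}]$. This is the class of controls in the optimal-policy theorem of~\cite{FJMW}.

\begin{propo}\label{pro:constant}
Consider a sequence of instances with $T\ge2$, $\beta\to0$, $v_\circ/\sigma^2\to0$, $\log T=o(\min\{d,T\beta^{1/3}\})$ and $(4\beta)^{1/3}\le\eta_{\max}\to0$. Then
\[
\frac{2\Rad}{Tv_\circ}\to4^{1/3}\approx1.587,\qquad
\frac{2\mathcal R_{\mathrm{sch}}}{Tv_\circ}\to\Big(\frac{27}{16}\Big)^{1/3}\approx1.191,\qquad
\frac{2\Rob}{Tv_\circ}\to\Big(\frac{12}{\pi^2}\Big)^{1/3}\approx1.067 .
\]
The second limit is attained by the constant learning rate $(4\beta)^{1/3}$.
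\end{propo}

Thus SGD with a predetermined schedule is asymptotically minimax against the stronger adversary, but not against the weaker one. The proofs for this section are in Appendix~\ref{app:oblivious}.

\section*{Conclusion}

We have identified the first-order minimax regret of online linear regression under adaptive and oblivious shifts, and shown that the adaptive value can be reached without knowing the shifts. As in the regression analysis of~\cite{FJMW}, the covariates are isotropic and Gaussian. Sharp constants for general covariances and general convex losses are not addressed here. It also remains open to find the best learner when $\kappa$ is large, and the exact cost of unknown shifts in fixed dimension.

\appendix

\section{Proof of theorems and technical lemmas for adaptive shifts}\label{app:adaptive}

We repeatedly use the identity
\begin{equation}\label{eq:min}
\min_{\eta\in\reals}\big\{(1-\eta)^2r+\eta^2h\big\}=\Big(\frac1r+\frac1h\Big)^{-1}\qquad(r,h>0),
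\end{equation}
where the minimum is at $\eta=r/(r+h)$. We also need to compare envelopes.

\begin{lemma}\label{lem:compare}
Let $h_t$ be positive nondecreasing functions, let $\chi\in(0,1]$, and define
\begin{equation}\label{eq:w}
w_1=\chi^2\gamma_0^2,\qquad\frac1{w_t^+}=\frac1{w_t}+\frac1{h_t(w_t)},\qquad\sqrt{w_{t+1}}=\sqrt{w_t^+}+\chi\gamma_t .
\end{equation}
If $0<c\le\chi^2$ and $h_t(cv_t)\ge c(a_tv_t+b_t)$ for all $t\le T$, then $w_t\ge cv_t$ for all $t\le T$. In particular, for $h_t\equiv b_t$,
\[
\min\{\chi^2,(1+2\kappa)^{-1}\}\,v_t\le w_t\le v_t .
\]
\end{lemma}

\begin{proof}
If $w_t\ge cv_t$, then $1/w_t^+\le1/(cv_t^+)$, and hence $\sqrt{w_{t+1}}\ge\sqrt c\,(\sqrt{v_t^+}+\gamma_t)$. This proves the first claim by induction. For the second, use $a_tv_t+b_t\le(1+2\kappa)b_t$. The bound $w_t\le v_t$ follows by the same induction with the inequalities reversed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:schedule}}

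Write $e_t^+=\theta_{t+1}-\theta_t^*=(1-\eta_t)e_t-\eta_t\xi_t$.

\paragraph{Part (i).}
We have $\|e_1\|^2\le v_1$. If $\E\|e_t\|^2\le v_t$, then~\eqref{eq:noise} and~\eqref{eq:min} give
\[
\E\|e_t^+\|^2\le(1-\eta_t^*)^2v_t+(\eta_t^*)^2(a_tv_t+b_t)=v_t^+ .
\]
Since $\|e_{t+1}\|\le\|e_t^+\|+\gamma_t$, Minkowski's inequality yields $\E\|e_{t+1}\|^2\le v_{t+1}$.

\paragraph{Part (ii).}
Nature starts with $\|\theta_1^*\|=\gamma_0$ and sets $\theta_{t+1}^*=\theta_t^*-\gamma_te_t^+/\|e_t^+\|$, so that $\|e_{t+1}\|=\|e_t^+\|+\gamma_t$. The estimate below shows inductively that $e_t^+\ne0$ almost surely.

Condition on the past. Let $r=\|e_t\|^2$ and $s^2=r+\sigma^2$. The residuals $\zeta_k=\ip{x_{t,k}}{e_t}-\varepsilon_{t,k}$ are independent $\normal(0,s^2)$ variables. Given the residuals, the covariates are independent with
\[
x_{t,k}\sim\normal\big(\zeta_ke_t/s^2,\ I-e_te_t^\sT/s^2\big).
\]
Put $\omega=\sum_k\zeta_k^2/s^2$, which has mean $B_t$, and $\eta'=\eta_t\omega/B_t$. Since $g_t=B_t^{-1}\sum_k\zeta_kx_{t,k}$, the conditional law of $e_t^+=e_t-\eta_tg_t$ is
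\[
\normal\Big((1-\eta')e_t,\ \frac{\eta'^2}\omega\big(s^2I-e_te_t^\sT\big)\Big).
\]
Lemma~\ref{lem:inverse} and~\eqref{eq:min} give
\[
\E_t\big[\|e_t^+\|^{-2}\,\big|\,\zeta\big]\le\Big((1-\eta')^2r+\frac{\eta'^2}\omega\big((d-4)s^2-r\big)\Big)^{-1}\le\frac1r+\frac\omega{(d-5)r+(d-4)\sigma^2}.
\]
With $U_t=\|e_t\|^{-2}$ and $U_t^+=\|e_t^+\|^{-2}$, we obtain
\[
\E_t[U_t^+]\le U_t+\frac{B_tU_t}{(d-5)+(d-4)\sigma^2U_t},\qquad U_{t+1}=\frac{U_t^+}{\big(1+\gamma_t\sqrt{U_t^+}\big)^2}.
\]
Both right-hand sides are increasing concave functions on $(0,\infty)$. For the second, the derivative at $u$ is $(1+\gamma_t\sqrt u)^{-3}$. Jensen's inequality and induction give $\E[U_t]\le1/w_t$, where $w_t$ solves~\eqref{eq:w} with $\chi=1$ and $h_t(r)=((d-5)r+(d-4)\sigma^2)/B_t$. Hence $\E\|e_t\|^2\ge1/\E[U_t]\ge w_t$.

The hypothesis of Lemma~\ref{lem:compare} reads $(d-4)\sigma^2\ge c(6v_t+d\sigma^2)$. It holds for $c=(d-4)/(d+6\kappa)$, which completes the proof.\qed

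\subsection{Proof of Theorem~\ref{thm:all}}

Let $w_t$ solve~\eqref{eq:w} with $h_t\equiv b_t$ and $\chi=1-\delta$. For $C$ large, Lemma~\ref{lem:compare} gives $(1-\delta)^2v_t\le w_t\le\kappa\sigma^2$. Put $c_t=(w_{t+1}/w_t^+)^{1/2}\ge1$. We first ignore the budgets and let nature play
\begin{equation}\label{eq:SK}
\theta_1^*\sim\normal\Big(0,\frac{w_1}dI\Big),\qquad\theta_{t+1}^*=\bar\theta_t+c_t(\theta_t^*-\bar\theta_t),
\end{equation}
where $\bar\theta_t$ is the conditional mean of $\theta_t^*$ given the first $t$ batches.

Let $X_t$ be the design matrix of batch $t$. By induction, the conditional law of $\theta_t^*$ given the data is Gaussian both before and after batch $t$. Its precision matrices $J_t$ and $J_t^+$ satisfy
\[
J_1=\frac d{w_1}I,\qquad J_t^+=J_t+\sigma^{-2}X_t^\sT X_t,\qquad J_{t+1}=c_t^{-2}J_t^+ .
\]
Let $(J,w)$ be either $(J_t,w_t)$ or $(J_t^+,w_t^+)$. Since $B_t/\sigma^2=d/b_t$, we have $\E J=(d/w)I$. Moreover, $J-\E J=\sum_i\omega_i(x_ix_i^\sT-I)$, where the sum is over samples and the weights are deterministic, with $0\le\omega_i\le\sigma^{-2}$ and $\sum_i\omega_i\le d/w$. For a fixed unit vector $u$, Lemma~\ref{lem:facts}(b) gives
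\[
\prob\Big(|u^\sT(J-\E J)u|>\frac{\delta d}{8w}\Big)\le2\exp(-c\delta^2d/\kappa)
\]
with an absolute $c>0$. The unit sphere has a $1/4$-net of size at most $9^d$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. For $C$ large we conclude that $\|J-\E J\|_{\rm op}\le\delta d/(4w)$ with probability at least $1-2e^{-d}$.

An independent $Z\sim\normal(0,I_d)$ satisfies $|\|Z\|^2/d-1|\le\delta/4$ with probability at least $1-2e^{-c\delta^2d}$. Therefore, after decreasing $c$,
\begin{equation}\label{eq:post}
\prob\big(|Z^\sT J^{-1}Z-w|>\delta w\big)\le4e^{-c\delta^2d}.
\end{equation}
We apply~\eqref{eq:post} in two ways. First, $\|\theta_t^*-\bar\theta_t\|^2$ has the law of $Z^\sT(J_t^+)^{-1}Z$. Except with the probability in~\eqref{eq:post}, then,
\[
\|\theta_{t+1}^*-\theta_t^*\|=\frac{(1-\delta)\gamma_t}{\sqrt{w_t^+}}\|\theta_t^*-\bar\theta_t\|\le(1-\delta)\sqrt{1+\delta}\,\gamma_t\le\gamma_t .
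\]
The same argument gives $\|\theta_1^*\|\le\gamma_0$. Second, condition on the first $t-1$ batches and the learner's randomness. Lemma~\ref{lem:facts}(a) shows that
\[
\prob\big(\|e_t\|^2<(1-\delta)w_t\big)\le\prob\big(Z^\sT J_t^{-1}Z<(1-\delta)w_t\big).
\]
By a union bound, with probability at least $1-8Te^{-c\delta^2d}\ge1-p$, the path is admissible and $\|e_t\|^2\ge(1-\delta)^3v_t\ge(1-3\delta)v_t$ for all $t\le T$.

Finally, let nature follow~\eqref{eq:SK} until a move would exceed its budget, and stay still from then on. This strategy is always admissible, and it agrees with~\eqref{eq:SK} on the event above.\qed

\section{Proof of theorems and technical lemmas for unknown shifts}\label{app:unknown}

It suffices to treat $B_t=1$. Indeed, regard each sample as a step, with budget zero inside each batch. The resulting envelope decreases within a batch. If it starts the batch at $\tilde v$, each sample adds at least $1/((d+1)\tilde v+\sigma^2d)$ to its reciprocal. By induction it is at most $v_t$ throughout batch $t$.

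From now on $B_t=1$, and we write
\[
b=\sigma^2d,\quad\rho_k=\|e_k\|,\quad\sigma_k^2=\sigma^2+\rho_k^2,\quad\Gamma_{s,t}=\sum_{k=s}^{t-1}\gamma_k,\quad\phi(\rho)=\frac{\rho^3}{2d(\sigma^2+\rho^2)}.
\]
The function $\phi$ is increasing, $\phi(\rho)\le\min\{\rho/(2d),\rho^3/(2b)\}$, and $\phi(c\rho)\le c^3\phi(\rho)$ for $c\ge1$.

An \emph{epoch} is the set of samples after one update, up to and including the sample that triggers the next. The first epoch starts at sample $1$. For $s\le t$ in one epoch, $\|e_t-e_s\|\le\Gamma_{s,t}$. An interval is \emph{bounded} if $\rho_k^2\le4K\sigma^2$ on it. For a window $W$ of length $n$, let $Q_W=\sum_{k\in W}\|g_k\|^2$, and let $\bar g=\bar e+\bar\xi$ denote the averages over $W$.

In this appendix $C$ denotes constants that depend only on $K$ and may change from line to line. The constant $C_K$ is chosen last. Thus $\delta$ and $\log(N/p)/(\tau^2d)$ are as small as we need in terms of $K$.

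\subsection{Concentration}

\begin{lemma}\label{lem:good}
With probability at least $1-p$, every bounded window $W=[j,i]\subseteq[1,N]$ of length $n\ge n_0$ satisfies
\begin{equation}\label{eq:good}
\Big|Q_W-d\sum_{k\in W}\sigma_k^2\Big|\le\delta nb,\qquad
\Big|\|\bar\xi\|^2-\frac{Q_W}{n^2}\Big|\le\frac{\tau b}n,\qquad
|\ip{e_j}{\bar\xi}|\le\tau\rho_j\sqrt{b/n}.
\end{equation}
In particular, $nb/2\le Q_W\le(2+4K)nb$ and $\|\bar\xi\|^2\ge b/(2n)$.
\end{lemma}

\begin{proof}
Let $L=\log(8N^2/p)$. Then $L/(\tau^2d)$ and $L/(\tau n_0)$ are as small as we need. We apply Lemma~\ref{lem:facts}(b) once for each sample and three times for each window, each time with failure probability $2e^{-L}$. The total failure probability is at most $p$.

Fix $W$, and let $I_k$ be the predictable indicator of $\rho_k^2\le4K\sigma^2$. We have $g_k=\zeta_kx_k$, where the residual $\zeta_k$ is conditionally $\normal(0,\sigma_k^2)$. The bounds
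\[
\big|\|x_k\|^2-d\big|\le C\sqrt{dL},\qquad\Big|\sum_{k\in W}I_k(\zeta_k^2-\sigma_k^2)\Big|\le C\sigma^2\sqrt{nL}
\]
show that, on a bounded window, the first quantity in~\eqref{eq:good} is at most $Cnb(\sqrt{L/d}+\sqrt{L/n})\le\delta nb$.

For a predictable vector $u_k$, the variable $\ip{u_k}{\xi_k}$ is conditionally a centered product of two Gaussians. Its conditional sub-exponential norm is therefore at most $C\|u_k\|\sigma_k$. If $\|u_k\|\le M$, we get
\begin{equation}\label{eq:mart}
\max_{m\in W}\Big|\sum_{k=j}^mI_k\ip{u_k}{\xi_k}\Big|\le CM\sigma\sqrt{nL}=CM\sqrt{nb}\sqrt{L/d}.
\end{equation}
Taking $u_k=e_j/\rho_j$, or $u_k=0$ if $\rho_j=0$, proves the third inequality in~\eqref{eq:good}.

For the second, let $S_m=\sum_{k=j}^m\xi_k$. Expanding squares gives
\begin{equation}\label{eq:expand}
\|S_m\|^2-\sum_{k=j}^m\|g_k\|^2=2\sum_{k=j}^m\ip{S_{k-1}-e_k}{\xi_k}-\sum_{k=j}^m\rho_k^2 .
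\end{equation}
On a bounded window the last sum is at most $4Knb/d\le\tau nb/2$. Apply~\eqref{eq:mart} to
\[
u_k=I_k\,\mathbf 1\{\|S_{k-1}\|^2\le(3+4K)nb\}\,(S_{k-1}-e_k),
\]
for which $M=C\sqrt{nb}$. The resulting bound is at most $\tau nb/4$. As long as the truncation has not acted, the right-hand side of~\eqref{eq:expand} has absolute value at most $\tau nb$, so $\|S_m\|^2\le Q_W+\tau nb\le(3+4K)nb$. By induction on $m$ the truncation never acts. Taking $m=i$ finishes the proof.
\end{proof}

This event does not involve the budgets. The rest of the argument is deterministic and takes place on it.

\subsection{Waiting times and updates}

The next lemma bounds the progress that the algorithm forgoes while it waits.

\begin{lemma}\label{lem:wait}
If $[s,t]$ is a bounded interval within one epoch, then
\[
\sum_{k=s}^t\phi(\rho_k)\le(1+C\delta)\frac\alpha2\rho_t+C\delta\,\Gamma_{s,t}.
\]
\end{lemma}

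\begin{proof}
Suppose first that $\Gamma:=\Gamma_{s,t}\le\delta\rho_s$. If $\rho_s=0$ the sum vanishes, so assume $\rho_s>0$. All the $\rho_k$ in the interval then agree up to a factor $1+3\delta$. Let $m=t-s+1$. If $m<2n_0$, the sum is at most $Cn_0\rho_t/d\le C\delta\alpha\rho_t$, as required.

Otherwise $\delta m\ge1$. Choose a power of two $2^l\in[\delta m,2\delta m)$, and let $j$ be the first multiple of $2^l$ with $j\ge s$. The window $W=[j,t-1]$ has length $n$ with
\[
n_0\le(1-2\delta)m\le n\le\mathrm{pow}(j)/\delta .
\]
So $W$ was monitored. It did not fire, because $t$ is in the same epoch. Hence
\[
\|\bar g\|^2\le(1+\alpha+C\tau)Q_W/n^2\le Cb/n .
\]
We square the inequality $\|e_j+\bar\xi\|\le\|\bar g\|+\Gamma$ and use~\eqref{eq:good} to get
\[
\rho_j^2\le\alpha\frac{Q_W}{n^2}+C\tau\frac bn+C(\tau\rho_j+\Gamma)\sqrt{b/n}+\Gamma^2 .
\]
Let $z=n\rho_j^2/(d\sigma_j^2)$. Since $Q_W\le(1+C\delta)nd\sigma_j^2$, $b\le d\sigma_j^2$ and $\tau=\delta\alpha$, it follows that
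\[
z\le(1+C\delta)\alpha+C\Big(\tau+\frac\Gamma{\rho_j}\Big)\sqrt z+\frac{\Gamma^2}{\rho_j^2}\,z .
\]
As $\Gamma/\rho_j\le2\delta$ and $\alpha=\delta^2$, this forces $\sqrt z\le C\delta$. Substituting back gives $z\le(1+C\delta)\alpha+C\delta\Gamma/\rho_j$. The claim follows because
\[
\sum_{k=s}^t\phi(\rho_k)\le(1+C\delta)\,n\phi(\rho_j)=(1+C\delta)\frac{z\rho_j}2 .
\]

In general, cut $[s,t]$ from left to right into maximal blocks $[s',t']$ with $\Gamma_{s',t'}\le\delta\rho_{s'}$. The case already proved applies to each block. Every block but the last has $\Gamma_{s',t'+1}>\delta\rho_{s'}$, so it contributes at most $C\delta^2\rho_{s'}\le C\delta\Gamma_{s',t'+1}$. Adding the bound for the last block proves the lemma.
\end{proof}

\begin{lemma}\label{lem:step}
If a bounded monitored window $W=[j,t]$ of length $n$ fires, then
\[
\|\bar e-\alpha\bar g\|^2\le(1-\alpha)\|\bar e\|^2\qquad\text{and}\qquad(1+\alpha)\|\bar\xi\|^2\le\|\bar g\|^2\le Cb/n .
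\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:good} and the firing rule give $\|\bar\xi\|^2\le(1+2\tau)Q_W/n^2\le(1-\alpha)\|\bar g\|^2$. This implies the lower bound on $\|\bar g\|$. It also implies the first claim, by the identity
\[
\|\bar e-\alpha\bar g\|^2=(1-\alpha)\|\bar e\|^2+\alpha\|\bar\xi\|^2-\alpha(1-\alpha)\|\bar g\|^2 .
\]
If $n>n_0$, then $[j,t-1]$ was monitored and did not fire, so $n\|\bar g\|\le2\sqrt{Q_W}+\|g_t\|\le3\sqrt{Q_W}$. If $n=n_0$, then $n\le d$, so $\|\bar e\|^2\le4K\sigma^2\le4Kb/n$, while $\|\bar\xi\|^2\le Cb/n$. In both cases $\|\bar g\|^2\le Cb/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}

Fix budgets with $\kappa\le K$ for which the realized path is admissible.

\paragraph{An inflated envelope.}
Let $\mu=A\delta$, where $A$ is a large constant depending only on $K$. The constants $C$ below do not depend on $A$, and $C_K$ is chosen after $A$. We may assume that $\lambda:=1+(1+K)\mu\le3/2$ and $1/(2d)\le\mu/40$. Define
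\[
R_k=\lambda\sqrt{v_k},\qquad\hat R_k=R_k-(1-\mu)\phi(R_k)\ge(1-\mu/40)R_k .
\]
With $q=\sqrt{v_k}$, the inequality $(1+x)^{-1/2}\ge1-x/2$ gives $\sqrt{v_k^+}\ge q-\phi(q)$. Since $q^2\le K\sigma^2$ and $1-\lambda^{-2}\ge\lambda-1$,
\[
\frac{\lambda\phi(q)}{\phi(\lambda q)}=1-\frac{(1-\lambda^{-2})\sigma^2}{\sigma^2+q^2}\le1-\mu .
\]
Together with~\eqref{eq:env}, this shows that
\begin{equation}\label{eq:R}
\hat R_k+(1+\mu)\gamma_k\le R_{k+1}\le R_k+2\gamma_k,\qquad R_{k+1}^{-2}\le R_k^{-2}+1/b .
\end{equation}
Iterating the first inequality gives, for $s\le t$,
\begin{equation}\label{eq:Rsum}
\hat R_t\ge R_s+(1+\mu)\Gamma_{s,t}-(1-\mu)\sum_{k=s}^t\phi(R_k).
\end{equation}

We prove by induction on $t$ that
\begin{equation}\label{eq:ind}
\rho_t\le(1+\alpha)R_t,\qquad\text{and}\qquad\rho_t\le R_t\ \text{ if $t$ starts an epoch.}
\end{equation}
This implies the theorem, because $(1+\alpha)^2\lambda^2\le1+C_K\delta$. The case $t=1$ is clear. Assume~\eqref{eq:ind} up to time $t$. Then $[1,t]$ is bounded, since $(1+\alpha)\lambda\le2$. Let $s_0$ be the start of the epoch that contains $t$.

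\paragraph{The slack within an epoch.}
We claim that
\begin{equation}\label{eq:slack}
\hat R_t-\Big(1-\frac\alpha2\Big)\rho_t\ge\frac\mu{10}\min\{R_t,\Gamma_{s_0,t}\}.
\end{equation}
If $\rho_t\le(1-\mu/8)R_t$, this follows from $\hat R_t\ge(1-\mu/40)R_t$. Otherwise, let $s\in[s_0,t]$ be the smallest index such that $\rho_k>(1-\mu/8)R_k$ on all of $[s,t]$. On this interval $\phi(\rho_k)\ge(1-3\mu/8)\phi(R_k)$, and so $(1-\mu)\phi(R_k)\le(1-\mu/2)\phi(\rho_k)$. For $A$ large, Lemma~\ref{lem:wait} gives
\[
(1-\mu)\sum_{k=s}^t\phi(R_k)\le\frac\alpha2\rho_t+\frac\mu2\Gamma_{s,t}.
\]
Using~\eqref{eq:Rsum} and $\rho_t\le\rho_s+\Gamma_{s,t}$, we obtain
\[
\hat R_t-\Big(1-\frac\alpha2\Big)\rho_t\ge R_s-\rho_s+\frac\mu2\Gamma_{s,t}.
\]
If $s=s_0$, then $\rho_s\le R_s$ and~\eqref{eq:slack} follows. If $s>s_0$, then $\rho_{s-1}\le(1-\mu/8)R_{s-1}\le(1-\mu/10)\hat R_{s-1}$. By~\eqref{eq:R}, this gives $\rho_s\le\rho_{s-1}+\gamma_{s-1}\le(1-\mu/10)R_s$. The right-hand side of the last display is then at least $\frac\mu{10}(R_s+2\Gamma_{s,t})\ge\frac\mu{10}R_t$. This proves~\eqref{eq:slack}.

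In particular $\rho_t\le(1+\alpha)\hat R_t$. If there is no update at time $t$, then $\rho_{t+1}\le\rho_t+\gamma_t\le(1+\alpha)R_{t+1}$, and the induction step is complete.

Suppose now that the algorithm updates with the window $W=[j,t]$ of length $n$. Write
\[
R=R_t,\qquad\Gamma=\Gamma_{j,t}\le\Gamma_{s_0,t},\qquad\rho^+=\|e_t-\alpha\bar g\| .
\]
It suffices to show that $\rho^+\le\hat R_t$, since then $\rho_{t+1}\le\rho^++\gamma_t\le R_{t+1}$.

\paragraph{Long windows: $n\ge\alpha b/(64R^2)$.}
By Lemma~\ref{lem:step}, the step has length $\alpha\|\bar g\|\le C\delta R$. If $\rho_t\le R/2$, then $\rho^+\le R/2+C\delta R\le\hat R_t$. So assume $R/2<\rho_t\le2R$. The triangle inequality gives $\rho^+\le(1-\alpha/2)\rho_t+C\delta R$. Also, $\|e_t-\bar e\|\le\Gamma$ and $\|\bar e\|^2\ge\rho_t^2-2\rho_t\Gamma$, so Lemma~\ref{lem:step} gives
\[
(\rho^+)^2-\rho_t^2=\|\bar e-\alpha\bar g\|^2-\|\bar e\|^2-2\alpha\ip{e_t-\bar e}{\bar g}\le-\alpha\rho_t^2+C\delta R\,\Gamma .
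\]
Since $\rho^+-\rho_t\le((\rho^+)^2-\rho_t^2)/(2\rho_t)$, the two estimates combine to
\[
\rho^+\le\Big(1-\frac\alpha2\Big)\rho_t+C\delta\min\{R,\Gamma\}.
\]
For $A$ large, this is at most $\hat R_t$ by~\eqref{eq:slack}.

\paragraph{Short windows: $n<\alpha b/(64R^2)$.}
We show that such a window fires only after a large shift. By~\eqref{eq:R}, $R_k^{-2}\ge(1-\alpha/64)R^{-2}$ on $W$. Hence $R_k\le(1+\alpha)R$ on $W$, and $\rho_j\le(1+\alpha)R_j\le2R$. Lemma~\ref{lem:good} gives
\[
\|e_j+\bar\xi\|^2\le\|\bar\xi\|^2+2\rho_j^2+\frac{\tau^2b}n\le\|\bar\xi\|^2+\frac{\alpha b}{4n}\le\Big(1+\frac\alpha2\Big)\|\bar\xi\|^2 .
\]
Comparing with the lower bound on $\|\bar g\|$ in Lemma~\ref{lem:step}, we find
\[
\Gamma\ge\|\bar g\|-\|e_j+\bar\xi\|\ge\frac\alpha6\|\bar\xi\|\ge\frac\alpha6\sqrt{\frac b{2n}}\ge\frac{\delta R}2 .
\]
By the first claim of that lemma,
\[
\rho^+\le\|\bar e\|+\|e_t-\bar e\|\le\frac1n\sum_{k\in W}(\rho_j+\Gamma_{j,k}+\Gamma_{k,t})=\rho_j+\Gamma\le R_j+2\alpha R+\Gamma .
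\]
On the other hand, $n\phi(2R)\le4nR^3/b\le\alpha R$, so~\eqref{eq:Rsum} gives $\hat R_t\ge R_j+(1+\mu)\Gamma-\alpha R$. Therefore
\[
\hat R_t-\rho^+\ge\mu\Gamma-3\alpha R\ge(A/2-3)\alpha R\ge0
\]
for $A\ge6$. This completes the induction.\qed

\section{Proof of theorems and technical lemmas for oblivious shifts}\label{app:oblivious}

For a scalar process $u\sim\normal(0,\Sigma)$, let $M_t(\Sigma)$ be the variance of $u_t$ given the observations $u_s+\epsilon_s$, $s<t$, where the $\epsilon_s\sim\normal(0,b_s)$ are independent of each other and of $u$. The value $\Phi(H,\Sigma)$ is the total mean squared error of the linear predictor $H$ in this model. Hence $\min_H\Phi(H,\Sigma)=\sum_tM_t(\Sigma)$. The function $\Phi$ is continuous, convex in $H$ and affine in $\Sigma$, and $\mathcal S$ is convex and compact. The minimax theorem therefore gives
\begin{equation}\label{eq:dual}
V=\max_{\Sigma\in\mathcal S}\sum_{t=1}^TM_t(\Sigma).
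\end{equation}
If $b_t=b$ is constant, factoring the covariance of the observations into prediction variances gives $\det(\Sigma+bI)=\prod_t(M_t(\Sigma)+b)$. Since $x\ge\log(1+x)$,
\begin{equation}\label{eq:logdet}
V\ge b\log\det(I+\Sigma/b)\qquad\text{for every }\Sigma\in\mathcal S .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:oblivious}}

\paragraph{Upper bound.}
The Gram matrix $\Sigma_{st}=\ip{\theta_s^*}{\theta_t^*}$ of an admissible path belongs to $\mathcal S$. We have $\theta_s-g_s=\theta_s^*-\xi_s$. The $\xi_s$ are martingale differences, and $\E\|\xi_s\|^2\le a_sv_s+b_s\le(1+2\kappa)b_s$ by Theorem~\ref{thm:schedule}(i). As the path is deterministic,
\[
\sum_t\E\|\hat\theta_t-\theta_t^*\|^2=\tr\big((I-H^*)\Sigma(I-H^*)^\sT\big)+\sum_{s<t}(H_{ts}^*)^2\,\E\|\xi_s\|^2\le(1+2\kappa)V .
\]

\paragraph{Lower bound.}
Let $\Sigma$ be $1-\delta$ times a maximizer in~\eqref{eq:dual}, and write $M_t=M_t(\Sigma)$. The form of $\Phi$ shows that $\sum_tM_t\ge(1-\delta)V$. Draw the $d$ coordinates of the path independently from $\normal(0,\Sigma/d)$. Thus $\theta_s^*=\theta_s^*(z)$ is a linear function of a standard Gaussian vector $z$. Each $\|\theta_{t+1}^*-\theta_t^*\|^2$ is distributed as $\chi_d^2/d$ times a number at most $(1-\delta)\gamma_t^2$. Since $\prob(\chi_d^2>(1+\delta)d)\le e^{-d\delta^2/8}$, the event $\mathcal A$ that the path is admissible has probability at least $1-Te^{-d\delta^2/8}$. We may assume that this number is positive.

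Fix $t$ with $M_t>0$. Given the first $t-1$ batches, with design matrices $X_s$, the vector $\theta_t^*$ is Gaussian. Its precision matrix $J$ satisfies
\[
w^\sT Jw=\min\Big\{\|z\|^2+\sigma^{-2}\sum_{s<t}\|X_s\theta_s^*(z)\|^2:\ \theta_t^*(z)=w\Big\}.
\]
The expectation of a minimum is at most the minimum of the expectations, and $\sigma^{-2}\E[X_s^\sT X_s]=(d/b_s)I$. After this replacement the problem separates into $d$ copies of the scalar model, and its value is $d\|w\|^2/M_t$. Hence $\E J\preceq(d/M_t)I$.

Let $Z\sim\normal(0,I_d)$ be independent of $J$. For any learner, Lemma~\ref{lem:facts}(a) and the Cauchy--Schwarz inequality give
\[
\E\|e_t\|^{-2}\le\E\frac1{Z^\sT J^{-1}Z}\le\E\frac{Z^\sT JZ}{\|Z\|^4}\le\frac d{(d-2)M_t}.
\]
Since $\prob(\mathcal A)^2\le\E[\|e_t\|^2\mathbf 1_{\mathcal A}]\,\E\|e_t\|^{-2}$, we get $\E[\|e_t\|^2\mid\mathcal A]\ge\prob(\mathcal A)(1-2/d)M_t$. The prior conditioned on $\mathcal A$ is supported on admissible paths, so summing over $t$ finishes the proof.\qed

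\subsection{Proof of Proposition~\ref{pro:two}}

Let $w_t$ solve~\eqref{eq:w} with $\chi=1$ and $h_t\equiv b$, and put $c_t=(w_{t+1}/w_t^+)^{1/2}$. Take independent $u_1\sim\normal(0,\gamma_0^2)$ and $\epsilon_t\sim\normal(0,b)$. As in~\eqref{eq:SK}, set $u_{t+1}=\bar u_t+c_t(u_t-\bar u_t)$, where $\bar u_t=\E[u_t\mid u_s+\epsilon_s,\ s\le t]$. These variables are jointly Gaussian. The conditional variance of $u_t$ is $w_t$ before observation $t$ and $w_t^+$ after it. The increment $u_{t+1}-u_t$ has variance $(c_t-1)^2w_t^+=\gamma_t^2$, so $\Sigma=\mathrm{Cov}(u)$ belongs to $\mathcal S$.

We have $\det\mathrm{Cov}(u+\epsilon)=\prod_t(w_t+b)$. Also $\det\mathrm{Cov}(u-\epsilon)\ge b^T$, because $\epsilon_t$ is independent of $u_t$ and of all earlier variables. The average of these two covariance matrices is $\Sigma+bI$. By~\eqref{eq:logdet} and the concavity of $\log\det$,
\[
V\ge\frac b2\sum_t\log\Big(1+\frac{w_t}b\Big)\ge\frac12\sum_t\frac{w_t}{1+w_t/b}.
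\]
Lemma~\ref{lem:compare} gives $v_t/(1+2\kappa)\le w_t\le v_t$, and the result follows.\qed

\subsection{Proof of Proposition~\ref{pro:constant}}

Write $a=(d+1)/B\le2b/\sigma^2$. The hypotheses imply that $d\to\infty$ and $T\beta^{1/3}\to\infty$.

\paragraph{Adaptive nature.}
Let $q_t=\sqrt{v_t}$ and $q_*=(2b\gamma)^{1/3}$. Then $q_1=\gamma=o(q_*)$, and $q_{t+1}=F(q_t)$ for the increasing function
\[
F(q)=q\Big(1+\frac{q^2}{aq^2+b}\Big)^{-1/2}+\gamma .
\]
Uniformly for $q\le2q_*$ we have $q^2/b\to0$ and $aq^2/b\to0$, so $F(q)-q=\gamma\big(1-(q/q_*)^3+o(1)\big)$. Fix $\epsilon\in(0,1)$. Eventually, $q_t$ never exceeds $(1+\epsilon)q_*$. It increases by at least $\epsilon\gamma$ per step until it passes $(1-\epsilon)q_*$, and it then stays above this level. The climb takes $O(\beta^{-1/3}/\epsilon)=o(T)$ steps. Hence $\kappa\to0$ and $\sum_tv_t\sim Tq_*^2=4^{1/3}Tv_\circ$. Corollary~\ref{cor:main} gives the first limit.

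\paragraph{Deterministic schedules.}
For a deterministic path and schedule, $\E e_{t+1}=(1-\eta_t)\E e_t-(\theta_{t+1}^*-\theta_t^*)$. The variance $s_t=\E\|e_t-\E e_t\|^2$ satisfies $s_1=0$ and
\[
s_{t+1}=(1-\eta_t)^2s_t+\eta_t^2\big(a\,\E\|e_t\|^2+b\big).
\]
For the constant rate $\eta=(4\beta)^{1/3}$, the quantity $r=\max_t\E\|e_t\|^2$ therefore obeys $r\le\gamma^2/\eta^2+\eta(ar+b)/(2-\eta)$. Since $a\eta=O(v_\circ/\sigma^2)\to0$, we get $r\le(3\cdot4^{-2/3}+o(1))v_\circ$. Note that $3\cdot4^{-2/3}=(27/16)^{1/3}$.

For the lower bound, let the target move along a fixed ray at speed $\gamma$. Then $m_t=\|\E e_t\|$ satisfies $m_1=\gamma$ and $m_{t+1}=(1-\eta_t)m_t+\gamma$. Define $\nu_1=\beta$ and $\nu_{t+1}=(1-\eta_t)^2\nu_t+\eta_t^2$. By induction, $0<\nu_t\le\eta_{\max}$ and $s_t\ge b\nu_t-\gamma^2$. The inequalities $x\le-\log(1-x)$ and $\eta^2/\nu\ge4\eta-4\nu$ give
\[
\frac\gamma{m_{t+1}}\le\log\frac{m_{t+1}}{m_t}-\log(1-\eta_t),\qquad
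\frac{\nu_{t+1}}{\nu_t}\ge(1+\eta_t)^2-4\nu_t\ge(1+\eta_t)^2(1-4\nu_t).
\]
Sum the first inequality and the logarithm of the second over $t$. Since $m_T\le T\gamma$ and $\log(1/\beta)\le3\log T$ eventually,
\[
\sum_t\frac\gamma{m_t}\le(1+o(1))\sum_t\eta_t+O(\log T)\le(2+o(1))\sum_t\nu_t+O(\log T),
\]
uniformly over schedules. Let $\bar m^2=T^{-1}\sum_tm_t^2$. Jensen's inequality gives $T^{-1}\sum_t1/m_t\ge1/\bar m$. Both $\gamma^2$ and $b\log T/T$ are $o(v_\circ)$, so
\[
\frac1T\sum_t(m_t^2+s_t)\ge\bar m^2+\frac{b\gamma}{(2+o(1))\bar m}-o(v_\circ)\ge\big(3\cdot4^{-2/3}-o(1)\big)v_\circ .
\]

\paragraph{All learners, oblivious nature.}
Let $\langle\cdot\rangle$ denote the average over $\omega\in[-\pi,\pi]$. Put $h(\omega)=|1-e^{i\omega}|^2$ and $f=\max\{h,\omega_0^2\}$, where $\omega_0>0$ is chosen so that $\langle f-h\rangle=\beta$. Let $\Lambda=\langle\log f\rangle$, which equals $\langle\log(f/h)\rangle$ because $\langle\log h\rangle=0$. As $\beta\to0$ we have $\omega_0\to0$, and $h(\omega)\sim\omega^2$ gives
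\[
\beta\sim\frac{2\omega_0^3}{3\pi},\qquad\Lambda\sim\frac{2\omega_0}\pi\sim\Big(\frac{12\beta}{\pi^2}\Big)^{1/3}.
\]
By Theorem~\ref{thm:oblivious}, it suffices to prove that
\begin{equation}\label{eq:sandwich}
b\big(T\Lambda-\log(1+T)\big)\le V\le bT(e^\Lambda-1).
\end{equation}

For the upper bound, take the power series $P$ of Lemma~\ref{lem:facts}(c). Let $\mathsf P$ be the lower triangular Toeplitz matrix of its coefficients, and let $H=I-\mathsf P\sD$. Since $\|\mathsf P\|_{\rm op}^2\le e^\Lambda/\omega_0^2$, the trace term in~\eqref{eq:V} is at most $bT\beta e^\Lambda/\omega_0^2$ on $\mathcal S$. By Parseval's identity for $(1-z)P(z)$, each row of $H$ has squared norm at most
\[
e^\Lambda\langle h/f\rangle-1=e^\Lambda(1-\beta/\omega_0^2)-1 .
\]
Adding the two contributions gives $V\le bT(e^\Lambda-1)$.

For the lower bound, write $\mathcal T(\cdot)$ for the $T\times T$ Toeplitz matrix with a given symbol. Define $\Sigma$ by $\sD\Sigma\sD^\sT=b\,\mathcal T(f-h)$, so that $\Sigma\in\mathcal S$. Let $\mathsf e$ be the first coordinate vector. Since $\sD\sD^\sT=\mathcal T(h)-\mathsf e\mathsf e^\sT$, the matrix $G=\sD(I+\Sigma/b)\sD^\sT$ equals $\mathcal T(f)-\mathsf e\mathsf e^\sT$. Also $G\succeq\sD\sD^\sT$, so $\mathsf e^\sT G^{-1}\mathsf e\le\|\sD^{-1}\mathsf e\|^2=T$. By Lemma~\ref{lem:facts}(c) and $\det\sD=1$,
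\[
e^{T\Lambda}\le\det\mathcal T(f)=(1+\mathsf e^\sT G^{-1}\mathsf e)\det G\le(1+T)\det(I+\Sigma/b).
\]
Now~\eqref{eq:logdet} gives the lower bound in~\eqref{eq:sandwich}.\qed

\section{Auxiliary lemmas}

The first lemma extends a familiar bound on the inverse moment of a noncentral chi-square variable.

\begin{lemma}\label{lem:inverse}
Let $Y\sim\normal(m,S)$ with $S\preceq\lambda I$ and $\tr S\ge4\lambda$. If $D:=\|m\|^2+\tr S-4\lambda>0$, then $\E\|Y\|^{-2}\le1/D$.
\end{lemma}

\begin{proof}
Work in an eigenbasis of $S$, with eigenvalues $\lambda_i\le\lambda$. The Laplace transform is
\[
\mathcal L(x)=\E e^{-x\|Y\|^2}=\prod_i(1+2x\lambda_i)^{-1/2}\exp\Big(-\frac{xm_i^2}{1+2x\lambda_i}\Big).
\]
For $x\ge0$ it satisfies
\[
-\frac{\mathcal L'(x)}{\mathcal L(x)}=\sum_i\Big(\frac{\lambda_i}{1+2x\lambda_i}+\frac{m_i^2}{(1+2x\lambda_i)^2}\Big)\ge\frac{\tr S}{1+2x\lambda}+\frac{\|m\|^2}{(1+2x\lambda)^2}.
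\]
Consequently,
\[
\frac{\mathrm d}{\mathrm dx}\big[(1+2x\lambda)^2\mathcal L(x)\big]\le-\big(\|m\|^2+(1+2x\lambda)(\tr S-4\lambda)\big)\mathcal L(x)\le-D\,\mathcal L(x).
\]
Integrating gives $D\int_0^\infty\mathcal L(x)\,\mathrm dx\le1$, and this integral equals $\E\|Y\|^{-2}$.
\end{proof}

We also use the following standard results.

\begin{lemma}\label{lem:facts}
\begin{itemize}
\item[(a)] \emph{(Anderson's inequality~\cite{And}.)} If $Y$ is a centered Gaussian vector and $m$ is fixed, then $\|Y+m\|$ stochastically dominates $\|Y\|$.
\item[(b)] \emph{(Bernstein's inequality.)} Let $D_1,\dots,D_n$ be martingale differences with conditional sub-exponential norms at most $M_1,\dots,M_n$, that is, $\E[e^{|D_k|/M_k}\mid\text{past}]\le2$ for constants $M_k$. For an absolute $c>0$ and all $x>0$,
\[
\prob\Big(\max_{m\le n}\Big|\sum_{k\le m}D_k\Big|\ge x\Big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{\sum_kM_k^2},\frac x{\max_kM_k}\Big\}\Big).
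\]
This follows from the moment generating function bound in~\cite[Section~2.8]{Ver}, applied conditionally, and Doob's maximal inequality.
\item[(c)] \emph{(Szeg\H{o}~\cite{GS}.)} Let $f$ be a positive, continuous, even function on the circle, and let $\Lambda=\frac1{2\pi}\int_{-\pi}^\pi\log f$. There is a bounded analytic function $P$ on the unit disk, with real coefficients, such that $P(0)=1$ and $|P(e^{i\omega})|^2=e^\Lambda/f(\omega)$ almost everywhere. The $T\times T$ Toeplitz matrix with symbol $f$ has determinant at least $e^{T\Lambda}$.
\end{itemize}
\end{lemma}

\end{document}
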